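# Nearly tight bounds for finding a cost-effective tree in Steiner Forest problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** k-Steiner Forest; Cost-effective tree; Lagrangian multiplier preserving; Hardness of approximation

## Abstract

In a graph with $n$ vertices and $l$ demand pairs, the cost-effectiveness of a tree is its cost divided by the number of demands it connects. We prove that, unless NP has subexponential-time algorithms, it cannot be minimized within ratio $o(\log n/(\log\log n)^2)$ in polynomial time, even in unit-cost graphs of treewidth two. The same bound holds for Lagrangian multiplier preserving algorithms for Prize-collecting Steiner Forest. Ratio $O(\log n)$ is achievable for both problems.

When the tree is compared with the cost per demand of an optimal k-Steiner Forest, we achieve ratio $2(1+\ln k)$ and exclude $o(\log k/\log\log k)$ under the same assumption. Two further bounds need only $\mathrm P\ne\mathrm{NP}$ and are tight up to a constant factor. If $l/k$ is at most a large constant $K$, the best ratio is $\Theta(\log K)$. If a prize-collecting algorithm may lose a factor $1+\delta$ on penalties, for a small constant $\delta$, the best factor on edge costs is $\Theta(\log(1/\delta))$.

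## 1. Introduction

An instance of k-Steiner Forest (k-Forest) consists of a connected $n$-vertex graph $G$ with nonnegative edge costs, $l$ distinct demands $(s_i,t_i)$ with $s_i\ne t_i$, and an integer $1\le k\le l$. Its optimum $OPT$ is the least cost of a forest connecting $k$ or more demands. Let $\mathrm{new}(F)$ be the number of demands connected by an edge set $F$. The *cost-effectiveness* of a tree $T$ with $\mathrm{new}(T)\ge1$ is

$$\text{cost-ef}(T)=\frac{c(T)}{\mathrm{new}(T)}.$$

We call $T$ *$\alpha$-effective* if $\text{cost-ef}(T)\le\alpha\cdot OPT/k$. The minimum of $OPT/k$ over all $k$ equals the minimum cost-effectiveness of a tree. So when $\alpha$ does not depend on $k$, finding $\alpha$-effective trees is the same as approximating the most cost-effective tree within $\alpha$.

Hajiaghayi and Jain [14] introduced k-Forest. Segev and Segev [24] approximated it within $O(n^{2/3}\log l)$ by using cost-effective trees of bounded cost inside a Lagrangian relaxation. Zhang and Xia [26] singled out the search for a cost-effective tree as the central step. They capped the denominator at the number of demands still required, and obtained $O(n^{2/3}\log k)$ greedily. Later ratios include $O(\min\{\sqrt n,\sqrt k\})$ by Gupta et al. [13], $n^{0.3+\epsilon}$ by Chlamtáč [8], and $O(n^{1/4}\log^{12}n)$ by Zhao and Xiao [27].

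With a cap or a cost bound, the tree problem contains hard dense-subgraph problems already when $G$ is a star. These reductions say nothing about cost-effectiveness itself, which can be minimized by minimum cuts whenever $G$ is a tree. In general graphs, ratio $O(\log n)$ follows from tree embeddings [11] or from the LP rounding used for density problems in [7]. We ask whether this logarithm is necessary.

The same question arises on the Lagrangian side. In Prize-collecting Steiner Forest (PCSF), each demand has a penalty, $\pi(F)$ is the total penalty of the demands left unconnected by $F$, and $c(F)+\pi(F)$ is to be minimized. An *$(\alpha,\beta)$-algorithm* returns a forest $F$ with

$$c(F)+\pi(F)\le\alpha\,c(F^*)+\beta\,\pi(F^*)\quad\text{for every forest }F^*.$$

An algorithm is *Lagrangian multiplier preserving* with factor $\alpha$ ($\alpha$-LMP) if $c(F)+\alpha\pi(F)\le\alpha(c(F^*)+\pi(F^*))$ for every $F^*$. Up to rescaling the penalties, this is an $(\alpha,1)$-algorithm.

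Prize-collecting Steiner Tree has a 2-LMP algorithm [12]. PCSF has an ordinary 2-approximation [2] and is APX-hard in series-parallel graphs [5]. Since PCSF is solvable on trees, tree embeddings give an $O(\log n)$-LMP guarantee in expectation. Könemann et al. [19] showed that an LMP factor measured against the natural LP must be at least 4, and noted that no constant upper bound is known. We know of no published superconstant hardness for either problem in edge-weighted undirected graphs.

### 1.1. Our results and techniques

We show that the logarithm is necessary up to lower-order factors. Let $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{N^\gamma})$. The Exponential Time Hypothesis implies $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. The lower bounds below concern deterministic polynomial-time algorithms. They hold in unit-cost graphs of treewidth two, and hence in planar graphs.

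| Task | Achievable $\alpha$ | Excluded $\alpha$ | Assumption |
|---|---|---|---|
| Most cost-effective tree; $\alpha$-LMP for PCSF | $O(\log n)$ | $o\big(\log n/(\log\log n)^2\big)$ | $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ |
| $\alpha$-effective tree | $2(1+\ln k)$ | $o(\log k/\log\log k)$ | $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ |
| $\alpha$-effective tree when $l\le Kk$ | $O(\log K)$ | $\kappa\log K$ | $\mathrm P\ne\mathrm{NP}$ |
| $(\alpha,1+\delta)$-algorithm for PCSF | $O(\log(1/\delta))$ | $\kappa\log(1/\delta)$ | $\mathrm P\ne\mathrm{NP}$ |

Here $\kappa>0$ is an absolute constant, and $K$ and $1/\delta$ are sufficiently large constants. Our contributions are the four lower bounds and the ratio $2(1+\ln k)$. The other upper bounds are standard.

The main reduction replaces every edge by a gadget encoding a projection game, and repeats this $L$ times. If the game is satisfiable, one path earns a unit of demand weight at each of the $L$ levels while paying for its length once. If the game has small value, almost all weight earned at a level must be paid for by an *increase* in length at that level. These increases telescope, which gives a gap of order $L$.

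The two tight bounds require the total demand weight to grow by only a constant factor per level. We obtain this by revealing the symbols of a long code one bit at a time.

Several ingredients come from earlier work. Our graphs generalize the diamond graphs of Imase and Waxman [16]. Multilevel reductions were used for Group Steiner Tree by Halperin and Krauthgamer [15], and for Priority Steiner Tree by Chuzhoy et al. [9]. The long-code test and its decoding follow Khot et al. [17]. The analysis of our algorithm is a fractional form of the packing argument for greedy online Steiner trees [3,16].

## 2. The gap lemma

It is convenient to give demands positive weights and to allow repeated pairs. Let $w(F)$ be the weight of the demands connected by $F$, and let $W$ be the total weight. A *gap instance with gap $g>0$* is a weighted instance on a connected graph of treewidth at most two, with edge costs in $(0,1]$ and $W\ge g$, that is promised to be of one of two types.

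- **Yes:** some tree $T$ has $c(T)\le1$ and $w(T)\ge g$.
- **No:** every edge set $F$ has $w(F)\le c(F)$.

It has *granularity* $Q$ if $Q$ is an integer and all costs and weights are multiples of $1/Q$.

**Lemma 1** (*The Gap Lemma*). *From a gap instance of granularity $Q$ one can construct, in time polynomial in its size, $Q$ and $W$, a k-Forest instance with unit costs, treewidth at most two, $l=QW$ and $k=\lceil Qg\rceil$. If $\alpha\le g/4$, then the type of the gap instance is decided by one call, on the new graph and demands, to any of the following:*

1. *an algorithm that finds an $\alpha$-effective tree;*
2. *an $(\alpha,1+\delta)$-algorithm for PCSF with $0\le\delta\le k/(4l)$;*
3. *an $\alpha$-LMP algorithm for PCSF.*

*In the last two cases all penalties are equal.*

**Proof.** Put $p=\lceil W\rceil$. Replace each edge $e$ by a path of $pQc_e$ unit edges. Replace each demand $(s,t)$ of weight $w$ by $Qw$ demands $(s',t)$, where each $s'$ is a new leaf joined to $s$ by a unit edge. The demands are now distinct, and the treewidth is still at most two.

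In the yes case we obtain a tree $T^*$ with

$$\mathrm{new}(T^*)\ge k,\qquad c(T^*)\le pQ+l\le 2pQ\le 2pk/g.$$

In the no case, let $F'$ be any edge set of the new graph, and let $F$ consist of the old edges whose paths lie entirely in $F'$. Then

$$p\cdot\mathrm{new}(F')\le pQ\,w(F)\le pQ\,c(F)\le c(F').$$

(1) In the yes case an $\alpha$-effective tree has cost-effectiveness at most $2\alpha p/g\le p/2$. In the no case every tree has cost-effectiveness at least $p$.

(2) Give every demand penalty $p$. In the no case every solution has value at least $pl$. In the yes case the returned solution has value at most

$$\frac{2\alpha pk}{g}+(1+\delta)p(l-k)\le\frac{pk}{2}+pl-pk+\delta pl<pl.$$

(3) An $\alpha$-LMP algorithm is also $(g/4)$-LMP. Run it with penalties $4p/g$. Its guarantee is then the one used in (2), with $\alpha=g/4$ and $\delta=0$. □

## 3. Hardness of finding a cost-effective tree

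### 3.1. Nesting a projection game in itself

A *projection game* $\Phi$ has two sets of variables $U$ and $V$, with label sets $\Sigma_U$ and $\Sigma_V$, and a list of $m$ constraints. A constraint $e=(u,v)\in U\times V$ carries a map $\varphi_e:\Sigma_U\to\Sigma_V$. A labeling $\sigma$ satisfies it if $\varphi_e(\sigma(u))=\sigma(v)$. Let $\mathrm{val}(\Phi)$ be the largest fraction of constraints satisfied by a labeling, and put $\Sigma=\max\{|\Sigma_U|,|\Sigma_V|\}$. We assume that every variable occurs in a constraint.

We use two known reductions. Given a 3SAT formula of size $N$ and an integer $2\le L\le N$, each produces a projection game of value 1 if the formula is satisfiable, and of value at most $1/L$ otherwise. Each runs in time polynomial in $N$ and the stated bounds.

- **(R)** The PCP theorem [4] with parallel repetition [23] gives $m,\Sigma\le N^{O(\log L)}$.
- **(MR)** Moshkovitz and Raz [20] give $m\le(NL)^{O(1)}$ and $\log\Sigma\le L^{O(1)}$.

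List the variables of $U\cup V$ as $v_1,\dots,v_q$. Put $\mu(v)=\deg(v)/(2m)$, so that $\sum_v\mu(v)=1$. The *gadget* of an edge of cost $\lambda$ is built as follows.

- Take vertices $z_0,\dots,z_q$, where $z_0$ and $z_q$ are the ends of the edge and the others are new.
- For each $i$ and each label $a$ of $v_i$, add a *label vertex* $(v_i,a)$. Join it to $z_{i-1}$ and to $z_i$ by edges of cost $\lambda\mu(v_i)/2$.
- For each constraint $e=(u,v)$ and each $a\in\Sigma_U$, add a demand of weight $\lambda/m$ between $(u,a)$ and $(v,\varphi_e(a))$.

Let $G_0$ be one edge of cost 1. Obtain $G_j$ from $G_{j-1}$ by replacing every edge with its gadget. These gadgets, with their label vertices and demands, form *level $j$*. Our instance is the series-parallel graph $G_L$ with the demands of all $L$ levels.

Each edge $f$ of $G_j$ develops into a subgraph of $G_L$ that meets the rest of $G_L$ only at the ends of $f$. An edge set $F$ of $G_L$ *crosses* $f$ if it contains a path between these ends inside that subgraph. A label vertex of level $j$ is *active* if $F$ crosses at least one of its two edges in $G_j$. Let $C_j$ be the total cost of the edges of $G_j$ crossed by $F$.

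**Lemma 2.** *For every edge set $F$ of $G_L$:*

1. *a label vertex of level $j$ that $F$ connects to another vertex of $G_j$ is active;*
2. *if $F$ crosses an edge $f$ of $G_{j-1}$, then every variable has a label vertex in the gadget of $f$ with both edges crossed;*
3. $C_0\le C_1\le\dots\le C_L=c(F)$.

**Proof.** Take a simple path in $F$ between two vertices of $G_j$, and cut it at the vertices of $G_j$. Each piece crosses one edge of $G_j$, so the pieces trace a simple path in $G_j$. This proves (1).

If the path crosses $f$, the traced path runs from $z_0$ to $z_q$ in the gadget of $f$. It must pass from each $z_{i-1}$ to $z_i$ through a label vertex, which proves (2). The traced path has the same cost as $f$, and summing over $f$ proves (3). □

**Lemma 3.** *If $\mathrm{val}(\Phi)=1$, then $G_L$ has a path $P$ with $c(P)=1$ and $w(P)\ge L$. For every $\Phi$ and every edge set $F$,*

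$$w(F)\le\big(4+L\cdot\mathrm{val}(\Phi)\big)\,c(F).$$

**Proof.** Suppose that $\sigma$ satisfies all constraints. Let $P_0=G_0$. Obtain $P_j$ from $P_{j-1}$ by replacing each edge with the path through the label vertices $(v,\sigma(v))$ of its gadget. Each $P_j$ costs 1. The gadget of an edge of $P_{j-1}$ of cost $\lambda$ has $m$ demands of weight $\lambda/m$ with both ends on $P_j$, and hence on $P_L$. Thus $P_L$ earns weight 1 at every level.

Now let $\Phi$ and $F$ be arbitrary. Consider the gadget of an edge $f$ of cost $\lambda$. Put $\chi=1$ if $F$ crosses $f$, and $\chi=0$ otherwise. If $\chi=1$, choose for each variable one label vertex with both edges crossed, and call it *main*. If $\chi=0$, no vertex is main. Call the remaining active label vertices *extra*, and let $t_v$ be their number for the variable $v$. The total cost $C_f$ of the crossed edges of this gadget satisfies

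$$C_f\ge\chi\lambda+\frac\lambda2\sum_{v\in U\cup V}\mu(v)t_v.\tag{1}$$

By Lemma 2, both ends of a connected demand are active. So the connected demands of the gadget fall into three classes.

- *Both ends are main.* The main vertices, if present, form a labeling. This class weighs at most $\chi\lambda\,\mathrm{val}(\Phi)$.
- *The $U$-end is extra.* A vertex $(u,a)$ lies in exactly $\deg(u)$ demands of the gadget. This class weighs at most $2\lambda\sum_{u\in U}\mu(u)t_u$.
- *The $U$-end is main and the $V$-end is extra.* A constraint $(u,v)$ has at most one demand whose $U$-end is main, and that demand belongs to this class only if $t_v\ge1$. This class weighs at most $2\lambda\sum_{v\in V}\mu(v)t_v$.

By (1), the gadget contributes at most $\chi\lambda\,\mathrm{val}(\Phi)+4(C_f-\chi\lambda)$. Level $j$ therefore contributes at most

$$\mathrm{val}(\Phi)\,C_{j-1}+4(C_j-C_{j-1}).$$

Summing over $j$ and applying Lemma 2(3) completes the proof. □

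The constant 4 does not depend on how many labels $\varphi_e$ sends to the same label. This is what allows us to use games of very small value at no further loss.

**Theorem 4** (*The Main Theorem*). *The following hold even for unit-cost graphs of treewidth two and, in PCSF, equal penalties.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no polynomial-time algorithm approximates the most cost-effective tree within $\alpha$, or is $\alpha$-LMP for PCSF, with $\alpha=o(\log n/(\log\log n)^2)$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,N})$, the same holds with $\alpha=(\log n)^{1-\epsilon}$, for every fixed $0<\epsilon<1$.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no polynomial-time algorithm finds an $\alpha$-effective tree with $\alpha=o(\log k/\log\log k)$.*

**Proof.** Apply the construction to a game from (R) or (MR), and divide all weights by 5. Every level then has total weight at least $1/5$. By Lemma 3 we have a gap instance with $g=L/5$, which is a yes instance exactly when the formula is satisfiable.

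Costs in $G_j$ are multiples of $(4m)^{-j}$, so the granularity is $Q=5(4m)^L$. A gadget has at most $4m\Sigma$ edges. Hence Lemma 1 produces, in time $(2m\Sigma)^{O(L)}$, an instance with

$$k=L(4m)^L\le n\le(2m\Sigma)^{O(L)}.$$

It decides the formula whenever $\alpha\le L/20$. In each part it remains to choose $L$ so that $\alpha=o(L)$ as $N\to\infty$.

(1) Fix a small $\gamma>0$ and use (R) with $L=\lceil N^\gamma\rceil$. Then $\log n=O(L\log L\log N)=O_\gamma(L\log^2L)$. Thus $\log n/(\log\log n)^2=O_\gamma(L)$ and $\alpha=o(L)$. The formula is decided in time $2^{O(N^{2\gamma})}$. As $\gamma$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

(2) Use (R) with $L=\lceil(\log N)^{2/\epsilon}\rceil$. For large $N$ we have $\log n\le L^{1+\epsilon}$, so $\alpha\le L^{1-\epsilon^2}$. The running time is $2^{\mathrm{polylog}\,N}$.

(3) Use (MR) with $L=\lceil N^\gamma\rceil$. Since $k$ does not depend on $\Sigma$, we have $\log k=O_\gamma(L\log L)$, and so $\alpha=o(L)$. The running time is $2^{N^{O(\gamma)}}$, where the constant in the exponent is absolute. Again $\gamma$ is arbitrary. □

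### 3.2. Tight bounds when l/k is bounded

In the preceding construction, each level multiplies the total weight by about the number of labels. We now reduce this factor to 2, using two published results.

A *unique game* is a projection game in which both label sets are $[R]$ and every $\varphi_e$ is a bijection. The 2-to-2 Games Theorem [10,18] gives the following, in fact with any constant below $1/2$ in place of $1/3$.

- **(UG)** For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\zeta$.

Let $\Omega$ be a finite set, and view the elements of $\Omega^R$ as maps $[R]\to\Omega$. A *correlated pair* $(z^1,z^2)$ is obtained by choosing $z^1$ uniformly and then, independently in each coordinate, copying it with probability $1/3$ and resampling it otherwise. For $h:\Omega^R\to[0,1]$, put $S(h)=\mathbb E[h(z^1)h(z^2)]$. The underlying bilinear form is positive semidefinite, so

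$$\mathbb E[h(z^1)h'(z^2)]\le\tfrac12\big(S(h)+S(h')\big).\tag{2}$$

Let $\mathrm{Inf}_a^{\le d}(h)$ be the degree-$d$ influence of coordinate $a$. These influences lie in $[0,1]$, are convex in $h$, and sum to at most $d$ (see [22]). The second result is the Majority Is Stablest theorem [21, Theorem 4.4].

- **(MS)** For every $\Omega$ and $\eta>0$ there are $d$ and $\tau>0$, independent of $R$, such that every $h:\Omega^R\to[0,1]$ with all $\mathrm{Inf}_a^{\le d}(h)\le\tau$ satisfies $S(h)\le(\mathbb E h)^{3/2}+\eta$.

In this statement we have bounded the Gaussian stability of a half-space of measure $\mu$ at correlation $\rho=1/3$ by $\mu^{2/(1+\rho)}$, using Gaussian hypercontractivity [22].

**Lemma 5.** *For every fixed integer $L\ge56$, it is NP-hard to decide the type of a gap instance with $g=L/500$, $W\le2^Lg$ and polynomially bounded granularity.*

**Proof.** Let $\Omega=\{0,1\}^L$ with addition modulo 2, and write $b|_j$ for the first $j$ bits of $b\in\Omega$. Put $\eta=2^{-L-2}$ and take $d,\tau$ from (MS). Start from a game given by (UG) with $\zeta=\eta\tau^2/(4d)$. Put $\nu(v)=\deg(v)/m$. This is a probability distribution on each of $U$ and $V$, and a random $u\in U$ is always drawn from it.

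*The diamond.* Let $H$ be the graph $G_L$ of Section 3.1 for a single variable with $\mu=1$ and labels 0 and 1, without demands. Lemma 2 applies to $H$.

A label vertex of level $j$ is determined by two strings. Its *word* in $\{0,1\}^j$ records which of the two parallel paths it belongs to at levels $1,\dots,j$. Its *site* in $\{0,1\}^{j-1}$ records from which edge of that path it descends at levels $1,\dots,j-1$. For $b\in\Omega$, let $P_b$ be the end-to-end path that uses label $b_j$ throughout level $j$. It costs 1 and contains exactly the level-$j$ label vertices with word $b|_j$.

There are $2^{2j-1}$ label vertices at level $j$, and each active one has its own crossed edge of cost $2^{-j}$. By Lemma 2(3), for every edge set $F$ of $H$,

$$\text{the fraction of active label vertices at level }j\text{ is at most }2c(F)/2^j.\tag{3}$$

*The instance.* Take an edge $r_1r_2$ of cost 1. For each side $i\in\{1,2\}$, each $v\in V$ and each $x\in\Omega^R$, attach a copy $H(i,v,x)$ of $H$ to $r_i$ by one end, and multiply its costs by $\nu(v)/|\Omega|^R$. The graph has treewidth two.

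For $z\in\Omega^R$, define a random vertex $Y_j(i,v,z)$ as follows. Choose $b\in\Omega$ and a site uniformly. Take the level-$j$ label vertex with word $b|_j$ and that site in the copy $H(i,v,z+(b,\dots,b))$.

To draw a demand of level $j$, choose a random $u$, two independent uniform constraints $e_1=(u,v_1)$ and $e_2=(u,v_2)$ at $u$, and a correlated pair $(z^1,z^2)$. The ends of the demand are

$$Y_j\big(i,v_i,z^i\circ\varphi_{e_i}^{-1}\big),\qquad i=1,2,$$

drawn independently. Give each pair weight $2^j$ times its probability. The total weight over $j=1,\dots,L$ is $2^{L+1}-2$.

*The yes case.* Let $\sigma$ satisfy at least a third of the constraints. Let $T$ consist of $r_1r_2$ and the path $P_{x(\sigma(v))}$ in every copy $H(i,v,x)$. This is a tree of cost 3. It contains $Y_j(i,v,z)$ exactly when $z(\sigma(v))|_j$ is the zero word.

By convexity, $e_1$ and $e_2$ are both satisfied with probability at least $1/9$. Given $u,e_1,e_2$, the symbols $z^1(\sigma(u))$ and $z^2(\sigma(u))$ both begin with $j$ zeros with probability at least $2^{-j}/3$. When both events occur, $T$ connects the demand. Hence $w(T)\ge L/27$.

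*The no case.* Let $F$ be any edge set. We may assume that $r_1r_2\in F$, since otherwise $w(F)=0$. Let $c_i$ be the cost of $F$ on side $i$, so that $c(F)=1+c_1+c_2$.

Fix a side $i$ and a level $j$. Define

$$f_v(z)=\Pr[Y_j(i,v,z)\text{ is active}],\qquad h_u^{i,j}(z)=\mathbb E_{e=(u,v)}\,f_v(z\circ\varphi_e^{-1}),$$

where $e$ is a uniform constraint at $u$. Let $B_v$ be the cost of $F$ in the copies $H(i,v,\cdot)$, divided by $\nu(v)$. Put $B_u=\mathbb E_{e=(u,v)}B_v$. Then $B_u$ does not depend on $j$, and $\mathbb E_uB_u=c_i$. For uniform $z$, the vertex $Y_j(i,v,z)$ is a uniform level-$j$ label vertex of a uniform copy. So (3) gives

$$\mathbb E\,h_u^{i,j}\le\min\{1,\,2B_u/2^j\}.\tag{4}$$

Call $u$ *bad* if some coordinate $a$ has $\mathrm{Inf}_a^{\le d}(h_u^{i,j})>\tau$, and in that case label $u$ with such an $a$. By convexity, at least a $\tau/2$ fraction of the constraints $e=(u,v)$ at a bad $u$ have $\mathrm{Inf}_{\varphi_e(a)}^{\le d}(f_v)\ge\tau/2$. Each $f_v$ has at most $2d/\tau$ coordinates of influence at least $\tau/2$. Label $v$ with a random one of them, if there is one, and label all other variables arbitrarily.

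This labeling satisfies an expected fraction of at least $\Pr[u\text{ is bad}]\cdot\tau^2/(4d)$ of the constraints. By the choice of $\zeta$, it follows that $\Pr[u\text{ is bad}]\le\eta$. Now (MS) and (4) give

$$\mathbb E_u\,S(h_u^{i,j})\le\mathbb E_u\min\{1,\,2B_u/2^j\}^{3/2}+2\eta.$$

For every $M\ge0$, splitting the sum at $2^j=M$ shows that

$$\sum_{j\ge1}2^j\min\{1,M/2^j\}^{3/2}\le2M+\frac{M}{1-2^{-1/2}}\le6M.$$

Taking $M=2B_u$ and recalling the value of $\eta$, we obtain

$$\sum_{j=1}^L2^j\,\mathbb E_u\,S(h_u^{i,j})\le12c_i+1.$$

The ends of a connected demand are connected to $r_1$ and $r_2$, so both are active. By (2),

$$w(F)\le\sum_{j=1}^L2^j\,\mathbb E\big[h_u^{1,j}(z^1)\,h_u^{2,j}(z^2)\big]\le6(c_1+c_2)+1\le6c(F).$$

*Scaling.* Divide the costs by 3 and the weights by 18. In the no case $w(F)\le c(F)$ for all $F$. In the yes case $c(T)=1$ and $w(T)\ge L/486$.

Since $L$ and $R$ are constants, the instance has polynomial size. Choose a polynomially bounded multiple $Q$ of $3m|\Omega|^R2^L$ that is at least 1000 times the number of demands. All costs are multiples of $1/Q$. Round the weights down to multiples of $1/Q$, and delete demands of weight zero. This preserves the no case and removes total weight at most $1/1000$. For $L\ge56$ we retain $w(T)\ge g$ in the yes case, and in both cases $g\le W\le2^L/9\le2^Lg$. □

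**Theorem 6.** *There is an absolute constant $\kappa>0$ such that, unless $\mathrm P=\mathrm{NP}$, the following hold even for unit-cost graphs of treewidth two.*

1. *For every sufficiently large constant $K$, no polynomial-time algorithm finds a $(\kappa\log K)$-effective tree in all instances with $l\le Kk$.*
2. *For every sufficiently small constant $\delta>0$, PCSF has no polynomial-time $(\kappa\log(1/\delta),\,1+\delta)$-algorithm, even with equal penalties.*

**Proof.** Lemmas 5 and 1 give instances with $l/k\le W/g\le2^L$, on which the factor $\alpha=L/2000$ decides an NP-hard problem. For (1), take $L=\lfloor\log_2K\rfloor$. For (2), take $L=\lfloor\log_2(1/\delta)\rfloor-2$, so that $\delta\le k/(4l)$. With logarithms to base 2, $\kappa=1/4000$ works in both cases. □

## 4. Approximating the most cost-effective tree

We now give the upper bounds. For a vertex set $S$, let $x(\partial S)$ be the sum of $x_e$ over the edges with exactly one end in $S$. Put $c(x)=\sum_ec_ex_e$. The linear programs below are solvable in polynomial time, using minimum cuts for separation.

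**Algorithm $\mathcal A$**

**input:** A k-Forest instance.
**output:** A tree connecting at least one demand.

1. Guess a vertex $r$, an integer $1\le q\le k$, and a distance $\Delta$ from $r$ to some vertex. Set aside the demands with an end farther than $\Delta$ from $r$.
2. Minimize $c(x)$ subject to $x\ge0$, $0\le y_i\le1$, $\sum_iy_i=q$, and $x(\partial S)\ge y_i$ whenever $S$ contains an end of demand $i$ but not $r$. Skip the guess if this program is infeasible.
3. For each end $v\ne r$ of a remaining demand, **let** $z_v$ be the largest $y_i$ of a demand at $v$. List $r$ first, and then these vertices by nonincreasing $z_v$.
4. In this order, join each vertex to its nearest predecessor in the list by a shortest path. After each step, record a spanning tree of the graph built so far.
5. **return** the most cost-effective tree recorded over all guesses.

**Theorem 7.** *Algorithm $\mathcal A$ finds a $2(1+\ln k)$-effective tree in polynomial time. In particular, with $k=l$ it approximates the most cost-effective tree within $2(1+\ln l)$.*

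**Proof.** Let $T^*$ be any tree, and fix $q$ demands that it connects, where $1\le q\le k$. We show that the output has cost-effectiveness at most $2(1+\ln q)c(T^*)/q$.

Consider the guess with this $q$, with $r\in T^*$, and with $\Delta$ the largest distance from $r$ to an end of these demands. Then $\Delta\le c(T^*)$, $c(x)\le c(T^*)$ and $\sum_vz_v\le2q$.

Let $d_v\le\Delta$ be the length of the path added for $v$. For $\rho>0$, the vertices with $d_v\ge\rho$, together with $r$, are at pairwise distance at least $\rho$. Around each such $v$, every ball of radius less than $\rho/2$ defines a cut of $x$-value at least $z_v$. Integrate over the radii and sum over $v$. By the triangle inequality, each edge $e$ is cut for a total measure of radii at most $c_e$. Hence

$$\frac\rho2\sum_{v:\,d_v\ge\rho}z_v\le c(x).$$

Splitting the following integral at $\Delta/q$ gives

$$\sum_vz_vd_v\le\int_0^\Delta\min\Big\{2q,\frac{2c(x)}\rho\Big\}\,d\rho\le2\Delta+2c(x)\ln q\le2(1+\ln q)\,c(T^*).$$

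Choose $\theta\in(0,1]$ uniformly. The vertices with $z_v\ge\theta$ form, with $r$, a prefix of the list. The tree of this prefix has expected cost at most $\sum_vz_vd_v$. It connects every demand with $y_i\ge\theta$, and so at least $q$ demands in expectation. Some recorded tree therefore satisfies the claimed bound.

Now fix $k$ demands connected by an optimal k-Forest. Some component $T^*$ connects $q\ge1$ of them with $c(T^*)/q\le OPT/k$, which proves the first statement. For the second, take $T^*$ to be a most cost-effective tree. □

The bounds matching Theorem 6 follow from the threshold rounding of Bienstock et al. [6] with Goemans's random threshold (see [25]). We include the calculation for completeness.

**Proposition 8.** *A $4\ln(2l/k)$-effective tree can be found in polynomial time. For every constant $\delta>0$, PCSF has a polynomial-time $(\alpha,1+\delta)$-algorithm with $\alpha=2(1+\delta)\ln(1+1/\delta)$.*

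**Proof.** Use the constraints $x\ge0$, $0\le y_i\le1$, and $x(\partial S)\ge y_i$ for all $S$ separating $s_i$ from $t_i$. For $\theta>0$, the algorithm of [1,12] connects all demands with $y_i\ge\theta$ by a forest $F_\theta$ of cost at most $2c(x)/\theta$. There are at most $l+1$ such demand sets, and we try them all.

For the first claim, minimize $c(x)$ subject also to $\sum_iy_i\ge k$. Over $\theta\in[k/(2l),1]$, the integral of $c(F_\theta)$ is at most $2\ln(2l/k)\,OPT$. The integral of $\mathrm{new}(F_\theta)$ is at least $k/2$. Return the best component of the best forest.

For the second claim, minimize $\alpha c(x)+(1+\delta)\sum_i\pi_i(1-y_i)$, and choose $\theta$ uniformly from $[\delta/(1+\delta),1]$. The expected edge cost is at most $\alpha c(x)$. Demand $i$ is left unconnected with probability at most $(1+\delta)(1-y_i)$. □

## 5. Discussion

The subproblem used in [24,26] has two separate sources of difficulty. The limit on the size of the tree brings in dense-subgraph problems. Our results show that an almost logarithmic loss remains after this limit is removed, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. That loss is absent when $G$ is a tree and appears at treewidth two. Under the same assumption, embedding into a random tree is optimal up to a factor $O((\log\log n)^2)$, both for the most cost-effective tree and for LMP algorithms. These results do not change the known ratios for k-Forest itself.

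Two gaps remain open: a factor $\log\log k$ between Theorems 4 and 7, and a factor $(\log\log n)^2$ in terms of $n$. Projection games with soundness $1/L$ and with $m,\Sigma\le(NL)^{O(1)}$ would reduce the second gap to $\log\log n$ by the same proof. Closing either gap completely needs a better algorithm, or a reduction whose size grows by only a constant factor per level.

## References

[1] A. Agrawal, P. Klein, R. Ravi, When trees collide: An approximation algorithm for the generalized Steiner problem on networks, SIAM J. Comput. 24 (1995).

[2] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi, 2-approximation for prize-collecting Steiner forest, arXiv:2309.05172, 2023.

[3] N. Alon, Y. Azar, On-line Steiner trees in the Euclidean plane, Discrete Comput. Geom. 10 (1993).

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998).

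[5] M. Bateni, C. Chekuri, A. Ene, M. Hajiaghayi, N. Korula, D. Marx, Prize-collecting Steiner problems on planar graphs, in: SODA, 2011.

[6] D. Bienstock, M. Goemans, D. Simchi-Levi, D. Williamson, A note on the prize collecting traveling salesman problem, Math. Program. 59 (1993).

[7] C. Chekuri, M. Hajiaghayi, G. Kortsarz, M. Salavatipour, Approximation algorithms for nonuniform buy-at-bulk network design, SIAM J. Comput. 39 (2010).

[8] E. Chlamtáč, An $n^{0.3+\varepsilon}$-approximation for Steiner k-Forest, arXiv:2610.09932, 2026.

[9] J. Chuzhoy, A. Gupta, J. Naor, A. Sinha, On the approximability of some network design problems, ACM Trans. Algorithms 4 (2008).

[10] I. Dinur, S. Khot, G. Kindler, D. Minzer, M. Safra, Towards a proof of the 2-to-1 games conjecture?, in: STOC, 2018.

[11] J. Fakcharoenphol, S. Rao, K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J. Comput. System Sci. 69 (2004).

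[12] M. Goemans, D. Williamson, A general approximation technique for constrained forest problems, SIAM J. Comput. 24 (1995).

[13] A. Gupta, M. Hajiaghayi, V. Nagarajan, R. Ravi, Dial a ride from k-forest, ACM Trans. Algorithms 6 (2010).

[14] M. Hajiaghayi, K. Jain, The prize-collecting generalized Steiner tree problem via a new approach of primal-dual schema, in: SODA, 2006.

[15] E. Halperin, R. Krauthgamer, Polylogarithmic inapproximability, in: STOC, 2003.

[16] M. Imase, B. Waxman, Dynamic Steiner tree problem, SIAM J. Discrete Math. 4 (1991).

[17] S. Khot, G. Kindler, E. Mossel, R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, SIAM J. Comput. 37 (2007).

[18] S. Khot, D. Minzer, M. Safra, Pseudorandom sets in Grassmann graph have near-perfect expansion, Ann. of Math. 198 (2023).

[19] J. Könemann, N. Olver, K. Pashkovich, R. Ravi, C. Swamy, J. Vygen, On the integrality gap of the prize-collecting Steiner forest LP, in: APPROX, 2017; arXiv:1706.06565.

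[20] D. Moshkovitz, R. Raz, Two-query PCP with subconstant error, J. ACM 57 (2010).

[21] E. Mossel, R. O'Donnell, K. Oleszkiewicz, Noise stability of functions with low influences: Invariance and optimality, Ann. of Math. 171 (2010).

[22] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[23] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998).

[24] D. Segev, G. Segev, Approximate k-Steiner forests via the Lagrangian relaxation technique with internal preprocessing, in: ESA, 2006.

[25] D. Williamson, D. Shmoys, The Design of Approximation Algorithms, Cambridge University Press, 2011.

[26] P. Zhang, M. Xia, An approximation algorithm to the k-Steiner Forest problem, Theoret. Comput. Sci. 410 (2009) 1093–1098.

[27] J. Zhao, M. Xiao, Approximation and inapproximability of non-preemptive Dial-a-Ride, arXiv:2610.30021, 2026.
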